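# One Noisy Invariant Pair Suffices for Linear Spurious Features, Given a Large Core and a Few Diverse Unlabeled Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant pairs tell a learner which variation to ignore, but they are expensive, and the guarantee for Geometric Robustness via Invariant Training (GRIT) needs at least one pair per spurious dimension. We show that unlabeled, unpaired data can replace all but one of them. We use the linear core/spurious model and assume that the core–spurious cross-moment of each unlabeled domain has a random, well-spread component. The rest of the shift may be fixed by a bounded adversary. No number of such domains need identify the spurious subspace.

Suppose that the feature dimension $d$ is large, the core has known dimension proportional to $d$, and the conditioning, diversity and signal-to-noise parameters are constant. We prove that **one noisy pair**, drawn from a distribution that covers the spurious subspace, and the exact second moments of $O(\log d)$ domains recover that subspace **exactly** with high probability, through three convex programs. Both counts are optimal in the worst case. For noise-free pairs, equal core and spurious dimensions, and unrestricted computation, we also determine the trade-off: $m$ domains reduce the number of pairs needed to order $de^{-\Theta(m)}$, up to an additive constant.

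## 1 Introduction

A predictor trained on frozen features can rely on correlations that change after deployment. Two kinds of data are commonly used to prevent this. The first is a collection of domains, of which Invariant Risk Minimization may need more than the spurious dimension $d_s$ [Rosenfeld et al., 2021]. The second is a collection of *invariant pairs*, which share their core content and differ in spurious attributes. GRIT [Bai et al.] removes the principal subspace of the pair differences. Its error after $k$ noisy pairs is $\tilde O(\sqrt{d/k})$, provided that the clean differences span the spurious subspace.

Bai et al. compare these as alternatives: either the domains or the pairs must grow in number with $d_s$. Fewer domains suffice when the spurious features reveal themselves through a changing covariance [Chen et al., 2022, Wang et al., 2022]. However, a shift may change only the *correlation* between core and spurious features, and unlabeled domains then need not reveal which side is the core. (Appendix A discusses related work.)

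We therefore ask: **How many invariant pairs does a learner need if it also has a few unlabeled domains?**

Our answer rests on a division of labor. The domains reduce a search over order $d^2$ parameters to a convex set of bounded effective dimension. The pair only has to choose a rough location in that set, after which the domains remove the remaining error. We make three contributions, all in the linear model with diverse correlation shifts:

- We give a convex algorithm for a known core dimension $d_c$. For constant conditioning, diversity and signal-to-noise ratio, it needs $O((d/d_c)^3\log d)$ domains and $O(1+d/d_c^2)$ pairs. Pair noise does not enter its final error.
- For noise-free pairs and exact moments, we show that $O(1+d_se^{-cmd_c/d})$ pairs suffice with any number $m$ of domains, where $c$ depends on diversity and conditioning. This estimator is not efficient.
- For $d_c=d_s$, we prove lower bounds that match the logarithmic number of domains, the dependence on pair noise, and the exponential trade-off.

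## 2 Problem Setup

Features are vectors $z=\phi(x)\in\mathbb R^d$. We write $\|\cdot\|$ for the operator norm and $\langle U,V\rangle=\operatorname{tr}(U^\top V)$.

**Geometry and Domains.** Domain $0$ is the labeled training domain, and domains $1,\dots,m$ are unlabeled. We use the shift model of Bai et al.

**Assumption 1** (Core/Spurious Model). *We have $\mathbb R^d=\mathcal S_{\rm core}\oplus\mathcal S_{\rm sp}$, with dimensions $d_c,d_s\ge1$, and write $z=z_{\rm core}+z_{\rm sp}$. The law of $z_{\rm core}$ is the same in all domains. A test domain has the same law of $(z_{\rm core},y)$ as domain $0$.*

Let $Q$ and $R$ be the orthogonal projectors onto $\mathcal S_{\rm sp}$ and $\mathcal S_{\rm core}$. Our target is $P=I-Q$, because $Pz$ is an invertible function of $z_{\rm core}$. Fix $\rho\ge1$ with $PRP\succeq P/\rho$. Orthogonal subspaces have $\rho=1$.

The second-moment shifts
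$$A_e=\mathbb E_e[zz^\top]-\mathbb E_0[zz^\top]$$
satisfy $PA_eP=0$. The learner receives symmetric estimates with $\|\hat A_e-A_e\|\le\zeta$. The case $\zeta=0$ corresponds to unlimited unlabeled data.

**Assumption 2** (Correlation Diversity). *We have $A_e=H_e+G_e+G_e^\top$, where the pairs $(H_e,G_e)$ are independent across $e$ and $\|H_e\|,\|G_e\|\le1$. Moreover:*

1. *$G_e$ is a centered perturbation of the cross-moment: $G_e=QG_eR$ and $\mathbb E[G_e\mid H_e]=0$.*
2. *For some $\gamma\in(0,1]$ and all $U\in\mathbb R^{d\times d}$, we have $\mathbb E\langle G_e,U\rangle^2\ge\frac{\gamma}{d}\|QUR\|_F^2$.*

The scale $1/d$ is the entry variance of a typical random matrix of bounded norm. The entries of $G_e$ need not be independent.

An adversary may fix the $H_e$ in advance. In particular, $H_e=0$ is allowed, so that only the correlation changes. The assumption also covers mechanisms $z_{\rm sp}=B_ez_{\rm core}+u_e$ that meet the norm and diversity bounds. Here $B_e$ is symmetrically distributed, and $u_e$ is any term that is uncorrelated with $z_{\rm core}$ and does not depend on $B_e$.

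**Observation Model for Pairs.** Let $\delta_i=\phi(x_i)-\phi(x_i')$ and $\tilde\Sigma_k=\frac1k\sum_i\delta_i\delta_i^\top$.

**Assumption 3** (Noisy Invariant Pairs). *The differences $\delta_i=v_i+\xi_i$, with $v_i\in\mathcal S_{\rm sp}$, are i.i.d. and independent of the domain data. For some $\lambda>0$ and $\kappa\ge1$,*
$$\mathbb E[\delta_i\delta_i^\top]=\Sigma_v+\sigma^2I,\qquad \lambda Q\preceq\Sigma_v\preceq\kappa\lambda Q .$$
*For all symmetric $U$, we have $\operatorname{Var}(\delta_i^\top U\delta_i)\le\nu^2\|U\|_F^2$.*

Centered Gaussian differences satisfy the last condition with $\nu=\sqrt2(\kappa\lambda+\sigma^2)$. Only the *distribution* of $v_i$ must cover $\mathcal S_{\rm sp}$. The observed differences may span a single line.

## 3 Shortlist, Select, Refine

A natural approach is to seek a rank-$d_c$ projector $X$ with $XA_eX=0$ for all $e$ and with $X\delta_i$ small. This fails. If $H_e=0$, $\rho=1$ and $d_s\ge d_c+k$, then some subspace of $\mathcal S_{\rm sp}$ meets all of these conditions exactly. We must restrict the candidates before looking at the pairs.

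**Definition 1** (Relaxed Solution). *A relaxed solution is a random symmetric matrix $X$, with expectation denoted $\tilde{\mathbb E}$ and mean $\bar X$, such that $\operatorname{tr}X=d_c$ almost surely and*
$$\tilde{\mathbb E}[X^2]=\bar X,\qquad \tilde{\mathbb E}[X\otimes X]\succeq0,\qquad \tilde{\mathbb E}[X\otimes(I-X)]\succeq0,\tag{1}$$
$$\tilde{\mathbb E}\operatorname{tr}(\hat A_eX\hat A_eX)\le\zeta^2d_c\quad\text{for all }e.\tag{2}$$

The constant $X=P$ is a relaxed solution. All constraints are linear or semidefinite in the first two moments of $X$, and any positive semidefinite moment matrix is realized by a Gaussian. Relaxed solutions therefore form a compact convex set in $O(d^4)$ variables.

Define
$$\ell=\frac{2\rho d}{d_c},\qquad\theta=\frac1{32\rho^2},\qquad\mathcal F=\{Y:0\preceq Y\preceq I,\ \operatorname{tr}Y=d_c\}.$$

**Algorithm 1.** *Input:* $\hat A_1,\dots,\hat A_m$, $\tilde\Sigma_k$, $d_c$, $\rho$, $\zeta$.

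1. **Shortlist.** Find a relaxed solution maximizing $\log\det(\bar X+I/\ell)$. Set
$$M=\tilde{\mathbb E}[\operatorname{vec}(X)\operatorname{vec}(X)^\top],\qquad\mathcal C=\{Y\in\mathcal F:\operatorname{vec}(Y)\operatorname{vec}(Y)^\top\preceq\ell M\}.$$
2. **Select.** Find $\hat Y\in\arg\min_{Y\in\mathcal C}\langle Y,\tilde\Sigma_k\rangle$.
3. **Refine.** Find a new relaxed solution that also satisfies
$$\tilde{\mathbb E}\big[(\langle\hat Y,X\rangle-(1-\theta)d_c)\,X\big]\succeq0.\tag{3}$$
Return the projector $\hat P$ onto the top $d_c$ eigenvectors of its mean.

A predictor is then trained on $\hat Pz$. Each step is a convex program of polynomial size, and we analyze exact solutions. Step 2 with $\mathcal F$ in place of $\mathcal C$ is precisely the projection used by GRIT.

## 4 Theoretical Guarantees

We first describe what the domains provide and then bound the number of pairs needed to use it. Throughout, $\eta\in(0,1)$ and
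$$\epsilon=\frac{\gamma}{100\,\kappa\rho\,\ell^{3/2}}.$$

**What the Domains Provide.** For $Y\in\mathcal F$, the quantity $\operatorname{tr}(QY)$ is the weight that $Y$ places on spurious directions.

**Theorem 1** (Shortlist and Refinement). *Suppose that Assumptions 1 and 2 hold, $\zeta\le\epsilon$, and $m\ge288\,\epsilon^{-2}\log(8d^2/\eta)$. With probability at least $1-\eta/2$, both of the following hold.*

*(a) The shortlist $\mathcal C$ contains a matrix $Y^*$ with $\operatorname{tr}(QY^*)\le\theta d_c/(2\kappa)$.*

*(b) For every $\hat Y\in\mathcal F$ with $\operatorname{tr}(Q\hat Y)\le\theta d_c$, Step 3 is feasible, and its output satisfies*
$$\|\hat P-P\|_F\le\frac{12\,\ell\sqrt{d_c}}{\gamma}\,\zeta.\tag{4}$$

The shortlist lies in an ellipsoid whose squared semi-axes sum to $\ell d_c=\ell\|P\|_F^2$. Its effective dimension is thus $\ell$, compared with $d_cd_s$ for the set of all projectors. This prevents overfitting to the pairs.

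**Lemma 1** (Uniform Pair Scores). *Under Assumption 3, conditionally on any domain data for which $\mathcal C$ is nonempty,*
$$\mathbb E\sup_{Y\in\mathcal C}\langle Y,\tilde\Sigma_k-\mathbb E\tilde\Sigma_k\rangle^2\le\frac{2\rho d\nu^2}{k}.$$

**Finite-Sample Analysis.** Following Bai et al., couple the training and test domains so that they share $(z_{\rm core},y)$. Let $\Delta\in\mathcal S_{\rm sp}$ be the difference of their features, and let $\lambda_1^{\rm te}=\|\mathbb E\Delta\Delta^\top\|$. Write $\mathcal R$ for logistic risk.

**Theorem 2** (Robustness from Few Pairs). *Suppose that Assumptions 1–3 hold, $\zeta\le\epsilon$, and*
$$m\ge\frac{288}{\epsilon^2}\log\frac{8d^2}{\eta},\qquad k\ge\frac{2^{16}\rho^5}{\eta}\cdot\frac{\nu^2}{\lambda^2}\cdot\frac{d}{d_c^2}.$$
*With probability at least $1-\eta$, Algorithm 1 satisfies (4). On this event, for every test domain and every $w$ with $\hat Pw=w$,*
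$$\mathcal R_{\rm test}(w)\le\mathcal R_{\rm train}(w)+\|w\|\sqrt{\lambda_1^{\rm te}}\cdot\frac{12\,\ell\sqrt{d_c}}{\gamma}\,\zeta.$$
*If $\zeta=0$, then $\hat P=P$, and every predictor built on $\hat Pz$, linear or not, has equal training and test risk.*

To interpret the theorem, fix $d_c/d$, $\rho$, $\kappa$, $\gamma$ and $\eta$, and take Gaussian pairs. The requirements become
$$m\gtrsim\log d,\qquad k\gtrsim\frac{(1+\sigma^2/\lambda)^2}{d}.$$

First, **$k=1$ suffices for large $d$**, even when the noise variance exceeds the signal variance by a small multiple of $\sqrt d$. The GRIT bound becomes informative only at $k\gtrsim d(1+\sigma^2/\lambda)^2$, so the dimension has moved from the numerator to the denominator.

Second, the final error depends only on the unlabeled data. With $n$ samples of bounded sub-Gaussian norm per domain, standard covariance estimation [Vershynin, 2018] gives $\zeta=O(\sqrt{d/n})$ for $n\ge d$ and $m=O(\log d)$. The right side of (4) is then $O(d/\sqrt n)$.

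**Fewer Domains.** With exact data and no computational constraint, we can treat every value of $m$.

**Theorem 3** (Exchange Rate Between Domains and Pairs). *Suppose that Assumptions 1 and 2 hold and $\zeta=0$. Let $k\ge2$ noise-free differences be drawn i.i.d. from any density on $\mathcal S_{\rm sp}$, independently of the domains. There is an estimator, given $d_c$, that returns $P$ except with probability*
$$\frac{3d_s}{k-1}\exp\Big(-\frac{\gamma\lfloor m/2\rfloor}{9\ell}\Big).$$

## 5 Lower Bounds

Neither source of data can be dropped.

**Theorem 4** (Both Resources Are Necessary). *Let $d_c=d_s=d/2$ and $\gamma\le1/4$. Consider any estimator that sees $k$ pairs and the exact feature distributions of all domains. In each case below, there is an instance satisfying Assumptions 1–3, with $\rho=\kappa=1$ and Gaussian pair differences, on which $\|\hat P-P\|\ge1/2$ with probability at least $0.3$. The estimator sees each pair through its difference.*

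*(a) $k+1\le\frac d{16}e^{-4\gamma m}$, even if $\sigma=0$.*

*(b) $k\le\sigma^4/(\lambda^2d)$, for any $m$. This includes $k=0$.*

In this balanced case, with $\gamma$ fixed, part (a) shows that one pair requires $\Omega(\log d)$ domains. Part (b) and Theorem 2 show that, given enough domains, the optimal number of Gaussian pairs is $\Theta(1+\sigma^4/(\lambda^2d))$. Finally, part (a) and Theorem 3 place the optimal number of noise-free pairs between
$$\frac d{16}e^{-4\gamma m}-1\qquad\text{and}\qquad O\big(1+de^{-\gamma m/72}\big).$$

## 6 Extensions

**Extension 1: A Constant Number of Domains.** The lower bound of $\log d$ comes from shifts that leave some directions untouched. It disappears for Gaussian variation.

**Proposition 1.** *Let $\gamma\le1/9$. In Assumption 2, replace conditions 1 and 2 by the following: $G_e$ is independent of $H_e$ and distributed as $\sqrt{\gamma/d}\,Q\Xi_eR$ conditioned on having norm at most one, where $\Xi_e$ has i.i.d. standard Gaussian entries. Then Theorem 2 holds with the domain requirement $m\ge C\gamma/(\eta\epsilon)^2$ and failure probability $\eta+me^{-d/2}$, where $C$ is universal.*

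For fixed parameters and large $d$, one noisy pair and $O(1)$ unlabeled domains therefore suffice.

**Extension 2: Biased Pair Noise.** Anisotropic noise can make the principal subspace of the pairs inconsistent. Algorithm 1 tolerates a fixed amount of it.

**Proposition 2.** *Theorem 2 remains true, with four times as many pairs, if $\mathbb E[\delta_i\delta_i^\top]=\Sigma_v+\sigma^2I+\Gamma$ for an unknown $\Gamma$ with $\|\Gamma\|\le\lambda\theta/8$.*

## References

R. Bai, Y. Ji, M. Kim, E. Currie, Z. Zhou, and D. I. Inouye. Provable robustness to spurious correlations via invariant data for robust finetuning. (Cited as Bai et al.)

R. Bai, E. Currie, Y. Ji, M. Kim, Z. Zhou, and D. I. Inouye. GRIT: Out-of-distribution robustness from finite and noisy invariant pairs. arXiv:2505.24843, 2025, revised version.

X. Bei, S. Chen, J. Guan, Y. Qiao, and X. Sun. From independent sets and vertex colorings to isotropic spaces and isotropic decompositions. arXiv:1904.03950, 2019.

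M. Brešar and P. Šemrl. On locally linearly dependent operators and derivations. *Transactions of the AMS*, 1999.

R.-D. Buhai, P. K. Kothari, and D. Steurer. Algorithms approaching the threshold for semi-random planted clique. *STOC*, 2023.

M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. *STOC*, 2017.

Y. Chen, E. Rosenfeld, M. Sellke, T. Ma, and A. Risteski. Iterative feature matching: Toward provable domain generalization with logarithmic environments. *NeurIPS*, 2022.

U. Feige and J. Kilian. Heuristics for semirandom graph problems. *Journal of Computer and System Sciences*, 2001.

H. Flanders. On spaces of linear transformations with bounded rank. *Journal of the London Mathematical Society*, 1962.

U. Haagerup and S. Thorbjørnsen. Random matrices and K-theory for exact C\*-algebras. *Documenta Mathematica*, 1999.

S. Karmalkar, A. Klivans, and P. K. Kothari. List-decodable linear regression. *NeurIPS*, 2019.

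F. Király and P. Larsen. Fano schemes of generic intersections and machine learning. arXiv:1301.3078, 2013.

Y. Liu, Y. Qiao, G. Tang, and C. Zhang. The planted tensor problem over finite fields: Algorithms and cryptography. arXiv:2609.31256, 2026.

T. McKenzie, H. Mehta, and L. Trevisan. A new algorithm for the robust semi-random independent set problem. *SODA*, 2020.

G. Pisier. Random matrices and subexponential operator spaces. *Israel Journal of Mathematics*, 2014.

P. Raghavendra and M. Yau. List decodable learning via sum of squares. *SODA*, 2020.

E. Rosenfeld, P. Ravikumar, and A. Risteski. The risks of invariant risk minimization. *ICLR*, 2021.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

P. von Bünau, F. C. Meinecke, F. J. Király, and K.-R. Müller. Finding stationary subspaces in multivariate time series. *Physical Review Letters*, 2009.

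V. Q. Vu, J. Cho, J. Lei, and K. Rohe. Fantope projection and selection: A near-optimal convex relaxation of sparse PCA. *NeurIPS*, 2013.

H. Wang, H. Si, B. Li, and H. Zhao. Provable domain generalization via invariant-feature subspace recovery. *ICML*, 2022.

H. Whitney. Elementary structure of real algebraic varieties. *Annals of Mathematics*, 1957.

Y. Zhou, B. Li, H.-M. Hu, H. Wang, X. Zhang, and R. Zhang. Is spurious correlation removal always learnable? arXiv:2606.12930, 2026.

## A Expanded Related Works

**Invariant pairs:** The shift model, the pair covariance and the passage from subspace error to test risk come from Bai et al. Their extended paper [Bai et al., 2025] sharpens the rate and still assumes that the observed clean differences span the spurious subspace. We remove that requirement by adding unlabeled domains.

**Learning from domains alone:** Chen et al. [2022] use $O(\log d_s)$ labeled domains, and Wang et al. [2022] use two. In both models, core and spurious features are independent given the label, and the spurious covariance must change. Our variation lies in the cross-moment.

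The equations $XA_eX=0$ are those of stationary subspace analysis [von Bünau et al., 2009]. Király and Larsen [2013] determine when generic shifts make the solution unique. Under Assumption 2 there may be a continuum of solutions. Zhou et al. [2026] give local minimax rates and conditional hardness for a one-dimensional invariant subspace.

**Semirandom models and list decoding:** Subspaces on which bilinear forms vanish are analogues of independent sets [Bei et al., 2019]. Liu et al. [2026] study a planted version over finite fields. Assumption 2 resembles the model of Feige and Kilian [2001], in which only the edges leaving the planted set are random, although our adversary is not adaptive. McKenzie et al. [2020] and Buhai et al. [2023] analyze semidefinite relaxations for that graph model.

Choosing a maximally spread relaxed solution is an idea from list-decodable learning [Karmalkar et al., 2019, Raghavendra and Yau, 2020]. Selecting from a list with a little trusted data follows Charikar et al. [2017]. The set $\mathcal F$ is the Fantope [Vu et al., 2013]. Our setting has no vertices on which to condition, so we replace list rounding by an ellipsoid over which the pair is scored directly.

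## B Remarks

**Remark 1** (Approximate Invariance). The proofs of Theorems 1 and 2 use only $\|\hat A_e-A_e\|\le\zeta$. The parameter $\zeta$ can therefore also absorb small changes in the core second moments of the unlabeled domains.

**Limitations.** The core dimension must be known. Correlation diversity excludes shifts that always affect the same few directions. We do not know whether the cubic dependence on $d/d_c$ is necessary for efficient algorithms, or whether Theorem 3 has an efficient version. The lower bounds concern subspace recovery. Our constants and semidefinite programs are large, and we report no experiments.

## C Proofs

### C.1 Previous Results and Basic Facts

We use two published results.

- **Matrix Hoeffding** [Tropp, 2012, Theorem 1.3, applied to the symmetric dilation]. If $Z_1,\dots,Z_m$ are independent centered $p\times p$ matrices with $\|Z_e\|\le L$, then $\Pr(\|\frac1m\sum_eZ_e\|\ge\epsilon)\le2p\,e^{-m\epsilon^2/(8L^2)}$.
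- A real algebraic set has finitely many connected components [Whitney, 1957].

For a relaxed solution, define
$$t=\operatorname{tr}(QX),\qquad s=\operatorname{tr}(RX),\qquad\bar t=\tilde{\mathbb E}t,\qquad\bar s=\tilde{\mathbb E}s.$$

**Fact 1 (Reweighting).** If $U\succeq0$ and $\langle U,\bar X\rangle>0$, then
$$\tilde{\mathbb E}[\langle U,X\rangle X]\big/\langle U,\bar X\rangle\in\mathcal F.$$
Pairing the two Kronecker constraints in (1) with $U\otimes xx^\top$ shows that this matrix lies between $0$ and $I$, and its trace is $d_c$. Taking $U=I$ gives $\bar X\in\mathcal F$.

**Fact 2 (Distances).** Every $Y\in\mathcal F$ has $\|Y\|_F^2\le d_c$. Hence
$$\|Y-Y'\|_F^2\le2(d_c-\langle Y,Y'\rangle)\quad\text{for }Y,Y'\in\mathcal F.$$
In particular, $\|Y-P\|_F^2\le2\operatorname{tr}(QY)$. By (1), we also have $\tilde{\mathbb E}\|X\|_F^2=d_c$, $\tilde{\mathbb E}\|RX\|_F^2=\bar s$, and $\tilde{\mathbb E}\|X-P\|_F^2=2\bar t$.

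**Fact 3 (A Seminorm).** By (1), the symmetric bilinear form
$$\langle U,V\rangle_X=\tilde{\mathbb E}\operatorname{tr}(U^\top XVX)$$
is positive semidefinite, and $\|U\|_X^2\le\operatorname{tr}(U^\top U\bar X)$. It also satisfies $\|U^\top\|_X=\|U\|_X$.

Thus $\|\hat A_e-A_e\|_X\le\zeta\sqrt{d_c}$. Combining this with (2), and using $G_e^\top G_e\preceq R$ and $G_eG_e^\top\preceq Q$, we obtain
$$\|A_e\|_X\le2\zeta\sqrt{d_c},\qquad\|G_e\|_X^2\le\min(\bar s,\bar t).\tag{5}$$

### C.2 Relaxed Solutions Cannot Mix Core and Spurious Directions

Define a linear map $\mathcal D$ on matrices and a matrix $D$ by
$$\mathcal D(Y)=\frac1m\sum_e\big(A_eYG_e-\mathbb E[A_eYG_e]\big),\qquad D=\frac1m\sum_e\big(G_ePA_e-\mathbb E[G_ePA_e]\big).$$
Let $\mathcal E$ be the event that $\|D\|\le\epsilon$ and $\|\mathcal D(Y)\|_F\le\epsilon\|Y\|_F$ for all $Y$.

The matrix of $Y\mapsto A_eYG_e$ is $G_e^\top\otimes A_e$. Since $\|A_e\|\le3$, all centered summands have norm at most $6$. Matrix Hoeffding gives
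$$\Pr(\mathcal E^c)\le(2d^2+2d)\,e^{-m\epsilon^2/288}\le\eta/2$$
for $m$ as in Theorem 1.

**Lemma 2** (No Mixing). *On $\mathcal E$, every relaxed solution satisfies*
$$\frac\gamma d\,\tilde{\mathbb E}[ts]\le(2\zeta+\epsilon)\sqrt{d_c\bar s},\tag{6}$$
$$\frac\gamma d\,\tilde{\mathbb E}[ts]\le2\zeta\sqrt{d_c\bar t}+3\epsilon\bar t.\tag{7}$$

*Proof.* For symmetric $Y$, let $\Psi(Y)=\frac1m\sum_e\mathbb E\operatorname{tr}(YA_eYG_e)$. This is a deterministic quadratic form, and
$$\tilde{\mathbb E}\Psi(X)=\frac1m\sum_e\langle A_e,G_e\rangle_X-\tilde{\mathbb E}\operatorname{tr}(X\mathcal D(X)).\tag{8}$$
We bound the three terms in turn.

**Step 1: The population term.** Put $K_e=G_e+G_e^\top$. Since $\mathbb E[G_e\mid H_e]=0$,
$$\mathbb E\operatorname{tr}(YA_eYG_e)=\mathbb E\operatorname{tr}(YK_eYG_e)=\tfrac12\,\mathbb E\operatorname{tr}(YK_eYK_e).$$
Thus $\tilde{\mathbb E}\Psi(X)$ is the trace pairing of the positive semidefinite form $U\mapsto\frac12\|U+U^\top\|_X^2$ with the average covariance of the $G_e$.

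Let $(u_i)$ and $(c_j)$ be orthonormal bases of $\mathcal S_{\rm sp}$ and $\mathcal S_{\rm core}$. By Assumption 2, that covariance dominates $\gamma/d$ times the projector onto the span of the matrices $u_ic_j^\top$. Therefore
$$\begin{aligned}
\tilde{\mathbb E}\Psi(X)&\ge\frac\gamma{2d}\sum_{i,j}\|u_ic_j^\top+c_ju_i^\top\|_X^2\\
&=\frac\gamma d\sum_{i,j}\tilde{\mathbb E}\big[(u_i^\top Xu_i)(c_j^\top Xc_j)+(u_i^\top Xc_j)^2\big]\ \ge\ \frac\gamma d\,\tilde{\mathbb E}[ts].
\end{aligned}$$

**Step 2: The empirical term.** By (5) and Cauchy–Schwarz,
$$\langle A_e,G_e\rangle_X\le2\zeta\sqrt{d_c\min(\bar s,\bar t)}.$$

**Step 3: The deviation term.** Since $G_e=G_eR$, we have $\mathcal D(X)=\mathcal D(X)R$, and so
$$|\operatorname{tr}(X\mathcal D(X))|\le\epsilon\|RX\|_F\|X\|_F.$$
By Fact 2, its expectation is at most $\epsilon\sqrt{d_c\bar s}$. Substituting in (8) proves (6).

For (7), put $Z=X-P$. Since $PG_e=0$, we have $\mathcal D(P)=0$, and hence
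$$\operatorname{tr}(X\mathcal D(X))=\operatorname{tr}(P\mathcal D(X))+\operatorname{tr}(Z\mathcal D(Z))=\operatorname{tr}(DX)+\operatorname{tr}(Z\mathcal D(Z)).$$
The identities $G_e=QG_e$ and $PA_e=PA_eQ$ give $D=QDQ$. Thus $|\operatorname{tr}(D\bar X)|\le\epsilon\bar t$. By Fact 2, the expectation of the second term is at most $2\epsilon\bar t$ in absolute value. This proves (7). □

### C.3 Proof of Theorem 1

We work on $\mathcal E$.

**Part (a).** Let $X$ be the solution from Step 1, and put $W=\bar X+I/\ell$. Mixing $X$ with the constant solution $P$ cannot increase the objective. The first-order condition is
$$\operatorname{tr}(W^{-1}P)\le\operatorname{tr}(W^{-1}\bar X)\le d.$$
The matrix $RP$ has $d_c$ singular values that are at least $\rho^{-1/2}$. Cauchy–Schwarz for the nuclear norm gives
$$\frac{d_c^2}\rho\le\|RP\|_*^2\le\|RW^{1/2}\|_F^2\,\|W^{-1/2}P\|_F^2\le\Big(\bar s+\frac{d_c}\ell\Big)d.$$
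Since $d_c^2/(\rho d)=2d_c/\ell$, it follows that $\bar s\ge d_c/\ell$.

Define $Y^*=\tilde{\mathbb E}[sX]/\bar s$. By Fact 1, $Y^*\in\mathcal F$, so $\tilde{\mathbb E}[s^2]/\bar s=\operatorname{tr}(RY^*)\le d_c$. For every matrix $U$,
$$\langle Y^*,U\rangle^2\le\frac{\tilde{\mathbb E}[s^2]}{\bar s^2}\,\tilde{\mathbb E}\langle X,U\rangle^2\le\ell\,\tilde{\mathbb E}\langle X,U\rangle^2.$$
Hence $Y^*\in\mathcal C$. Finally, (6) and $\zeta\le\epsilon$ give
$$\operatorname{tr}(QY^*)=\frac{\tilde{\mathbb E}[ts]}{\bar s}\le\frac{3\epsilon d\sqrt\ell}\gamma=\frac{3d_c}{200\kappa\rho^2}\le\frac{\theta d_c}{2\kappa}.$$

**Part (b).** Since $\langle\hat Y,P\rangle\ge(1-\theta)d_c$, the constant solution $P$ satisfies (3). Now let $X$ be any relaxed solution satisfying (3). We claim that
$$\sqrt{\bar t}\le4\zeta\ell\sqrt{d_c}/\gamma.\tag{9}$$

We may assume $\bar t>0$. By Fact 1, $Y'=\tilde{\mathbb E}[tX]/\bar t$ lies in $\mathcal F$. Pairing (3) with $Q$ gives $\langle\hat Y,Y'\rangle\ge(1-\theta)d_c$. By Fact 2,
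$$\|Y'-P\|_F\le\|Y'-\hat Y\|_F+\|\hat Y-P\|_F\le2\sqrt{2\theta d_c}=\frac{\sqrt{d_c}}{2\rho}.$$
Since $\langle R,P\rangle\ge d_c/\rho$ and $\|R\|_F=\sqrt{d_c}$,
$$\frac{\tilde{\mathbb E}[ts]}{\bar t}=\langle R,Y'\rangle\ge\frac{d_c}{2\rho}=\frac d\ell.$$
Inequality (7) now yields $(\gamma/\ell)\bar t\le2\zeta\sqrt{d_c\bar t}+3\epsilon\bar t$. As $3\epsilon\le\gamma/(2\ell)$, this proves (9).

The output $\hat P$ is a rank-$d_c$ projector nearest to $\bar X$ in Frobenius norm. Thus
$$\|\hat P-P\|_F\le2\|\bar X-P\|_F\le2\sqrt{2\bar t},$$
and (4) follows from (9). □

### C.4 Proofs of Lemma 1, Theorem 2 and Proposition 2

*Proof of Lemma 1.* Put $N=\tilde\Sigma_k-\mathbb E\tilde\Sigma_k$ and $\omega=\sup_{Y\in\mathcal C}|\langle Y,N\rangle|$. The definition of $\mathcal C$ gives $\omega^2\le\ell\,\tilde{\mathbb E}\langle X,N\rangle^2$, where $X$ comes from Step 1 and is independent of the pairs. Therefore
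$$\mathbb E\omega^2\le\frac{\ell\nu^2}k\,\tilde{\mathbb E}\|X\|_F^2=\frac{2\rho d\nu^2}k.\qquad\square$$

*Proof of Theorem 2.* Condition on domain data in $\mathcal E$. By Lemma 1 and Markov's inequality,
$$\Pr\Big(\omega>\frac{\lambda\theta d_c}4\Big)\le\frac{2^{15}\rho^5\nu^2d}{k\lambda^2d_c^2}\le\frac\eta2.$$
Suppose that this event does not occur. Step 2 ensures $\langle\hat Y,\tilde\Sigma_k\rangle\le\langle Y^*,\tilde\Sigma_k\rangle$. Both matrices have trace $d_c$, so the term $\sigma^2I$ cancels, leaving
$$\lambda\operatorname{tr}(Q\hat Y)\le\kappa\lambda\operatorname{tr}(QY^*)+2\omega\le\lambda\theta d_c.\tag{10}$$
Theorem 1(b) now gives (4).

The logistic loss is 1-Lipschitz and $\Delta=Q\Delta$. Hence
$$\mathcal R_{\rm test}(w)-\mathcal R_{\rm train}(w)\le\mathbb E|w^\top\Delta|\le\sqrt{\lambda_1^{\rm te}}\,\|Qw\|.$$
If $\hat Pw=w$, then $Qw=(\hat P-P)w$, which proves the risk bound. If $\zeta=0$, then $(\hat Pz,y)=(Pz_{\rm core},y)$ has the same law in training and testing. □

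*Proof of Proposition 2.* The bias adds at most $2d_c\|\Gamma\|\le\lambda\theta d_c/4$ to the middle expression in (10). With four times as many pairs, $2\omega\le\lambda\theta d_c/4$ with probability at least $1-\eta/2$. The conclusion of (10) is unchanged. □

### C.5 Proof of Theorem 3

**Lemma 3** (Shrinking Null Spaces). *Let $q_1,\dots,q_h$ be independent random positive semidefinite forms on a $p$-dimensional Euclidean space. Suppose that $q_e(x)\le\|x\|^2$ and $\mathbb Eq_e(x)\ge\mu\|x\|^2$ for all $x$. Their common null space has expected dimension at most $pe^{-\mu h}$.*

*Proof.* Restrict $q_e$ to the common null space of its predecessors. Its rank is at least its trace. The conditional expectation of that trace is at least $\mu$ times the dimension. Each form thus multiplies the expected dimension by at most $1-\mu$. □

**The estimator.** Let $\mathcal V$ be the set of rank-$d_c$ orthogonal projectors $X$ with $XA_eX=0$ for all $e$ and $Xv_i=0$ for all $i<k$. Return an isolated point of $\mathcal V$ that annihilates $v_k$.

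The set $\mathcal V$ is algebraic, so it has finitely many isolated points. Each one other than $P$ is nonzero on $\mathcal S_{\rm sp}$, and almost surely does not annihilate $v_k$. It therefore suffices to show that $P$ is isolated.

If it is not, take a limit of the normalized differences $(X-P)/\|X-P\|_F$ along a sequence in $\mathcal V$ tending to $P$. Linearizing $X^2=X$ shows that the limit is $S+S^\top$ with $S=PSQ\ne0$. Linearizing the other equations gives
$$SA_eP+PA_eS^\top=0\quad(e\le m),\qquad Sv_i=0\quad(i<k).\tag{11}$$
We show that (11) forces $S=0$ with the stated probability. Put $h=\lfloor m/2\rfloor$ and $\mu=\gamma/(9\ell)$, and extend the pairs to an infinite i.i.d. sequence.

**Step 1: The first $h$ domains reduce the dimension.** Define
$$q_e(S)=\tfrac1{36}\|SA_eP+PA_eS^\top\|_F^2\le\|S\|_F^2.$$
Let $(E_a)$ be an orthonormal basis of the symmetric matrices supported on $\operatorname{range}(P)$. Then $\sum_aE_a^2=\frac{d_c+1}2P$. Since $A_eP=H_eP+G_eP$ and $\mathbb E[G_e\mid H_e]=0$,
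$$\mathbb Eq_e(S)\ge\frac19\sum_a\mathbb E\langle G_e,S^\top E_a\rangle^2\ge\frac\gamma{9\rho d}\sum_a\|S^\top E_a\|_F^2\ge\mu\|S\|_F^2.$$
By Lemma 3, the space $\mathcal N_0$ of matrices $S=PSQ$ satisfying the first $h$ domain equations has $\mathbb E\dim\mathcal N_0\le d_cd_se^{-\mu h}$.

**Step 2: Some pairs confine the range.** Let $\mathcal N_i=\{S\in\mathcal N_{i-1}:Sv_i=0\}$. The $i$th pair reduces the dimension by $\dim(\mathcal N_{i-1}v_i)$. Let $j$ be the first index at which this drop is at most $d_c/2$, and put $V=\mathcal N_{j-1}v_j$. Then
$$j\le1+2\dim\mathcal N_0/d_c.$$

Almost surely, each $v_i$ maximizes $\dim(\mathcal N_{i-1}v)$ over $v\in\mathcal S_{\rm sp}$, because the non-maximizers lie in the zero set of a nonzero minor. We claim that every $S\in\mathcal N_j$ then has range in $V$. This is the classical maximal-rank argument [Flanders, 1962, Brešar and Šemrl, 1999].

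Choose $S_1,\dots,S_r\in\mathcal N_{j-1}$ such that the $S_av_j$ form a basis of $V$. Suppose that $Su\notin V$ for some $u\in\mathcal S_{\rm sp}$. For small $\tau\ne0$, the vectors $S_a(v_j+\tau u)$ together with $S(v_j+\tau u)=\tau Su$ are linearly independent. This contradicts maximality.

**Step 3: The remaining domains confine the row space.** Let $P'$ project onto the orthogonal complement of $V$ in $\operatorname{range}(P)$. Its rank is at least $d_c/2$, and $S^\top P'=0$ for $S\in\mathcal N_j$. For such $S$, multiplying the domain equations in (11) on the right by $P'$ gives $SA_eP'=0$. The row space of $S$ therefore lies in
$$\mathcal U=\{u\in\mathcal S_{\rm sp}:P'A_eu=0\text{ for all }e>h\}.$$
These domains are independent of $P'$. For $u\in\mathcal S_{\rm sp}$, the form $\frac19\|P'A_eu\|^2$ is at most $\|u\|^2$, and its conditional expectation is at least
$$\frac19\,\mathbb E\|P'G_e^\top u\|^2\ge\frac\gamma{9\rho d}\cdot\frac{d_c}2\|u\|^2=\mu\|u\|^2.$$
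Lemma 3 gives $\mathbb E\dim\mathcal U\le d_se^{-\mu h}$.

**Step 4: Counting pairs.** The projections onto $\mathcal U$ of the next $\dim\mathcal U$ pairs span $\mathcal U$ almost surely, which forces $S=0$. In total we have used at most $1+T$ pairs, where
$$T=\frac{2\dim\mathcal N_0}{d_c}+\dim\mathcal U,\qquad\mathbb ET\le3d_se^{-\mu h}.$$
If $T<k-1$, all of these pairs are among the first $k-1$. Markov's inequality completes the proof. □

### C.6 Proof of Theorem 4

Let the first $d/2$ coordinates be core and the rest spurious, with projectors $P_0$ and $Q_0$. Obtain $B_e$ from a uniformly random permutation matrix by independently replacing each $1$ with $+1$, $-1$ or $0$, with probabilities $\gamma$, $\gamma$ and $1-2\gamma$. Set
$$H_e=0,\qquad G_e=\frac12\begin{pmatrix}0&0\\B_e&0\end{pmatrix},\qquad A_e=G_e+G_e^\top.$$
The entries of $B_e/2$ are centered and uncorrelated, with variance $\gamma/d$. Let domain $0$ be $\mathcal N(0,I)$, let domain $e$ be $\mathcal N(0,I+A_e)$, and let $\delta_i\sim\mathcal N(0,\lambda Q_0+\sigma^2I)$. This instance and all of its rotations satisfy the assumptions.

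**Part (a).** Take $\sigma=0$, and rotate the instance by an independent Haar-distributed orthogonal matrix $U$.

Before rotation, call a coordinate *untouched* if every $A_e$ annihilates it. In each block, the number of untouched coordinates is binomial with mean
$$\frac d2(1-2\gamma)^m\ge\frac d2e^{-4\gamma m}\ge8(k+1).$$
By the Chernoff bound, except with probability $e^{-49/16}+e^{-8}<0.05$, more than $k$ spurious coordinates and at least one core coordinate are untouched.

Condition on unrotated data with this property. Choose unit vectors $a$ in the untouched core span and $b$ in the untouched spurious span, with $b$ orthogonal to every $\delta_i$. The reflection $J=I-(a-b)(a-b)^\top$ swaps $a$ and $b$. It satisfies $JA_eJ=A_e$ and $J\delta_i=\delta_i$.

The rotations $U$ and $UJ$ thus have the same conditional law and produce identical observations. Their target projectors are at distance $\|aa^\top-bb^\top\|=1$. No estimate is at distance less than $1/2$ from both. The average failure probability is at least $0.95/2$, so some fixed rotation has failure probability at least this large.

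**Part (b).** Compare the unrotated instance with the one obtained by swapping the two blocks. Their target projectors $P_0$ and $Q_0$ are at distance $1$. Since $B_e^\top$ has the same law as $B_e$, their domain data have the same law. This settles $k=0$.

For $k\ge1$, the hypothesis implies $\sigma>0$, and the Kullback–Leibler divergence between the two laws of the pair differences is
$$\frac{kd}4\cdot\frac{\lambda^2}{\sigma^2(\sigma^2+\lambda)}\le\frac14.$$
By Pinsker's inequality, their total variation distance is at most $1/\sqrt8$. On one of the two instances, the failure probability is at least $(1-1/\sqrt8)/2>0.3$. □

### C.7 Proof of Proposition 1

We first work with the unconditioned Gaussian law and define $\mathcal D$, $D$ and $\Psi$ using that law. Below, $C$ denotes universal constants.

For fixed $d\times d$ matrices $U_e$, put $\tau^2=\sum_e\|U_e\|^2$. We claim that
$$\mathbb E\Big\|\sum_e\Xi_e\otimes U_e\Big\|\le C\tau\sqrt d,\qquad\mathbb E\Big\|\sum_e\Xi_eU_e\Big\|\le C\tau\sqrt d.\tag{12}$$
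We use the standard bound $\Pr(\|\Xi_1\|>2\sqrt d+x)\le e^{-x^2/2}$. The second sum is distributed as $\Xi_1(\sum_eU_e^\top U_e)^{1/2}$, which gives its bound.

For the first, we use a moment comparison in the manner of Haagerup and Thorbjørnsen [1999] and Pisier [2014]. Write $W=\sum_e\Xi_e\otimes U_e$ and expand $\mathbb E\operatorname{tr}(WW^\top)^p$. Each term is the expected trace of a word in the $\Xi_e,\Xi_e^\top$, multiplied by the trace of the matching word in the $U_e,U_e^\top$. The first factor is nonnegative. The second is at most $d$ times the product of the norms of its letters. Since $\sum_e\|U_e\|\Xi_e$ is distributed as $\tau\Xi_1$,
$$\mathbb E\operatorname{tr}(WW^\top)^p\le d\,\tau^{2p}\,\mathbb E\operatorname{tr}(\Xi_1\Xi_1^\top)^p\le d^2\tau^{2p}\,\mathbb E\|\Xi_1\|^{2p}.$$
Taking $p=\lceil\log d\rceil$ proves (12).

Now split $A_e=H_e+(G_e+G_e^\top)$ in $\mathcal D$ and $D$. Conditioning on the $H_e$ and applying (12) bounds the expected norm of the terms involving $H_e$ by $C\sqrt{\gamma/m}$.

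The other terms have the form $\frac1m\sum_e(\beta(G_e,G_e)-\mathbb E\beta(G_e,G_e))$, where $\beta(G,G')$ is $G^\top\otimes(G'+G'^\top)$ or $GPG'^\top$. Take independent copies $G_e'$ and put $G_e^\pm=(G_e\pm G_e')/\sqrt2$. These are again independent copies, and
$$\beta(G_e,G_e)-\beta(G_e',G_e')=\beta(G_e^+,G_e^-)+\beta(G_e^-,G_e^+).$$
By Jensen's inequality, the expected norm of the centered average is at most $2\,\mathbb E\|\frac1m\sum_e\beta(G_e,G_e')\|$. Conditioning on the $G_e'$ and applying (12) bounds this by $C\sqrt{\gamma/m}$ as well.

Markov's inequality gives $\Pr(\mathcal E^c)\le\eta/2$ when $m\ge C\gamma/(\eta\epsilon)^2$. Since $\gamma\le1/9$, all $G_e$ have norm at most one except with probability $me^{-d/2}$. Under the conditioned law, $\mathcal E$ therefore has probability at least $1-\eta/2-me^{-d/2}$.

Lemma 2 needs the norm bound only for the realized $G_e$. It needs conditions 1 and 2 only for the law defining $\Psi$, and the unconditioned Gaussian law satisfies them. The proofs in Sections C.2–C.4 therefore apply unchanged. □
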